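# Approximately Deviation-Proof Medium Access Control With Constant Memory per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Review strategies deter selfish nodes in a random access network by counting channel outcomes, and the counts grow with the network and with the required accuracy. We show that no node has to store them. Consider $N$ anonymous saturated nodes on a slotted collision channel, which start together and observe only error-free acknowledgements of their own packets. For every fixed $k$, we construct a symmetric protocol with throughput at least $1-N^{-k}$ under which a deviating node, whatever its strategy, has long-run throughput at most $(1+N^{-k})/N$. The protocol is a randomized automaton whose probabilities depend on $N$ but whose number of states depends only on $k$. The guarantees take effect after polynomially many slots and extend, with a larger slack, to coalitions of up to $\sqrt N$ nodes. In contrast, if all nodes share one state driven by idle/success/collision feedback, then constant throughput with a deviation gain of at most 25% requires $\Omega(N)$ states.

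## I. Introduction

Nodes that share a wireless channel need a medium access control (MAC) protocol to resolve contention. If the nodes can be reprogrammed, the protocol must also make manipulation unprofitable. This paper asks how much memory the second requirement costs.

Cooperative nodes need very little. Park and van der Schaar [3] show that remembering one slot suffices for throughput arbitrarily close to 1. For two competing nodes, Neely [4] gives three- and four-state rules that share the channel efficiently and never fall more than one packet behind the opponent.

For $N$ selfish nodes, Phan, Park, and van der Schaar [1] design protocols based on the review strategies of Radner [2]. Each node counts signals over a review phase and punishes if a statistical test fails. With private acknowledgement (ACK) signals, these protocols deter deviations to a constant transmission probability. With public ternary feedback, they are approximate Nash equilibria against all deviations. In both cases the target is the slotted Aloha throughput $(1-1/N)^{N-1}$, which tends to $1/e$. Better guarantees require longer counts, so [1] identifies a trade-off between performance and memory and poses a design problem with a bound on the number of automaton states. The selfish-robust bandit algorithms of Boursier and Perchet [5] also store large counts, as well as a rank for each player.

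There is a reason to expect such memory to be necessary. A selfish node can run two copies of the protocol and collect both shares, which is a Sybil attack [6]. A protocol that is efficient and nearly deviation-proof for $N$ nodes must therefore lose about half of its throughput when $N+1$ nodes run it. It has to tell $N$ from $N+1$, although a node with constant memory can neither count to $N$ nor hold an identifier.

Cooperative agents can overcome small memories by storing a counter in unary, one unit per agent. This is done in population protocols [7] and, closest to our setting, in the beeping networks of Gilbert and Newport [8]. Those counters are not designed for selfish agents. An agent that volunteers to store every new unit can keep the count from advancing.

We construct shared counters that a deviating node can delay but is very unlikely to falsify, and we use them to run a review strategy. The results are the following.

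- With ACK signals only, a number of states independent of $N$ suffices for throughput $1-N^{-k}$ and a deviation gain of at most $2N^{-k-1}$. The deviating node may have unlimited memory and may observe the states of all other nodes.
- The bounds hold over every horizon up to an additive term polynomial in $N$. They therefore cover both the limit of means and sufficiently patient discounting. A similar bound holds for coalitions of at most $\sqrt N$ nodes.
- Protocols whose state is common to all nodes, including the public-signal review strategies of [1], need $\Omega(N)$ states for much weaker guarantees.

Several ingredients come from earlier work. Our counters are read by a variant of the approximate majority dynamics of Angluin, Aspnes, and Eisenstat [9], who showed that such dynamics tolerate a few Byzantine agents. The fact that a cheater can create collisions but cannot erase them is used in [5]. The rule that keeps nodes in step is a synchronizer in the spirit of [10], and the use of rare random transitions in finite-memory tests goes back to Hellman and Cover [11]. To our knowledge, no earlier protocol combines constant memory with nonvanishing throughput and a vanishing relative gain from arbitrary deviations.

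Section II gives the model and the main theorem. Section III describes the protocol and Section IV analyzes it. Section V proves the lower bound for public signals, and Section VI concludes.

## II. Repeated Game Framework and Main Results

### A. Stage Game

There are $N\ge2$ nodes, each of which always has a packet. In every slot, each node transmits or waits. A node that transmits alone has a success, which gives it payoff 1 and an ACK. Every other node gets payoff 0 and no ACK. In particular, a waiting node learns nothing. This is the random access game of [1] with its ACK signal structure.

### B. Repeated Game and Automata

A *protocol* $\sigma$ is a finite automaton run by every node. It specifies an initial state, a transmission probability for each state, and a distribution of the next state given the current state, the node's action, and its ACK signal. Nodes start in the same slot, use independent coins, and have no identifiers and no clock other than their states. The probabilities may depend on $N$.

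This class is wider than the automata of [1], whose transitions are deterministic functions of the signals. We use the added randomness throughout.

We write $U(\sigma';\sigma)$ for the limit inferior of the expected average payoff of a node that uses strategy $\sigma'$ while the others follow $\sigma$. The *throughput* of $\sigma$ is $V(\sigma)=NU(\sigma;\sigma)$.

**Definition 1.** A protocol $\sigma$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if $U(\sigma';\sigma)\le U(\sigma;\sigma)+\epsilon$ for every strategy $\sigma'$.

We allow stronger deviations than this definition requires. A set of $m$ *deviators* choose their actions jointly. They know the entire past, including the current states of the other $n=N-m$ nodes, but not the coins of the current slot. The other nodes are called *honest*.

### C. Main Results

**Theorem 1.** For every integer $k\ge1$ there are constants $S$ and $a$ with the following property. For every $N\ge2$, with $\epsilon=N^{-k}$, there is a protocol $\sigma$ with at most $S$ states such that, for every horizon $J$:

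1. If all nodes follow $\sigma$, each has at least $(1-\epsilon)J/N-N^a$ expected successes in the first $J$ slots.
2. If $1\le m\le\sqrt N$, any $m$ deviators together have at most $vJ+N^a$ expected successes in the first $J$ slots, where
$$v=(1+\epsilon)\,\frac mN\cdot\frac{N-1}{N-m}.$$

**Corollary 1.** This protocol has $V(\sigma)\ge1-\epsilon$ and is a $(2\epsilon/N)$-NE. For normalized discounted payoffs with discount factor $\beta\ge1-\epsilon N^{-a-1}$, its throughput is at least $1-2\epsilon$ and a single deviator gains at most $4\epsilon/N$.

*Proof:* For the first claim, take $m=1$, divide by $J$, and let $J\to\infty$. For the second, let $X_J$ be a node's expected number of successes in $J$ slots. Its discounted payoff is $(1-\beta)^2\sum_{J\ge1}\beta^{J-1}X_J$, so the term $N^a$ contributes $(1-\beta)N^a\le\epsilon/N$. ∎

Since $(1-1/N)^{N-1}\le1/2\le1-\epsilon$, the efficiency loss as defined in [1] is never positive.

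**Table I. Comparison of results**

| Source | Signal | Deviations | Throughput | States |
|---|---|---|---|---|
| [1, Theorem 2] | ACK | Constant probability | Near $(1-1/N)^{N-1}$ | Grow with the review length |
| [1, Theorem 4] | Public ternary | All, one node | Near $(1-1/N)^{N-1}$ | Grow with the review length |
| Theorem 1 | ACK | All, up to $\sqrt N$ nodes | At least $1-N^{-k}$ | Depend only on $k$ |
| Theorem 2 | Public ternary, common state | All, one node, gain at most 25% | Any positive constant | $\Omega(N)$ necessary |

## III. A Constant-Memory Protocol When Signals Are Private

### A. The Review Strategy

Choose an integer $r$, depending only on $k$, so large that $R=N^r$ satisfies
$$R\ge100N^3/\epsilon,\qquad e^{-\epsilon^2R/6}\le R^{-7}\qquad\text{for all }N\ge2.\tag{1}$$
Let $L=(1+\epsilon)R$, which is an integer. The nodes jointly execute the following program with three counters.

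1. Begin a *round*. Set TURNS to $N$. Every node marks itself unserved.
2. Begin a *turn*. Set CREDITS to $R$ and DEBITS to $L$. Elect an unserved node as the *holder*.
3. Run a *session*, in which the holder uses the channel for a random time.
4. Settle the session in one of two ways.
   - *Credit* (the holder's timer ended it). Decrement CREDITS. If the result is nonzero, go to 3. Otherwise the holder marks itself served and ceases to be the holder; go to 5.
   - *Debit* (another node ended it). Decrement DEBITS. If the result is nonzero, go to 3. Otherwise halt.
5. Decrement TURNS. If the result is nonzero, go to 2. Otherwise complete the round and go to 1. Every unserved node vetoes this last step.

The credits keep an honest node's turn from being cut short, and the debits keep a deviator's turn from being stretched. The count of turns, together with the final veto, limits $m$ deviators to $m$ turns in a completed round. If the program stops making progress, a punishment follows.

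The implementation uses the probabilities below. Here $C=cR^{10}$, where the constant $c\ge1$ depends only on $k$ and is fixed in Appendix B.

| Probability | Use |
|---|---|
| $\pi=1-N^{-4/N}$ | Ordinary probing |
| $\zeta=\epsilon/(3N)$ | Probing during a session |
| $\theta=R^{-9}$ | Slow probing |
| $\rho=R^{-3}$ | Starting to punish on entering a session |
| $\omega=R^{-7}/(NC)$ | Starting to punish while awake |
| $\lambda=\omega/3$ | Timer of a non-holder |
| $\alpha=1-(1-\lambda)^{N-1}$ | Timer of the holder |
| $1/M$, with $M=R^2/\lambda$ | Ending a punishment |

Note that $\lambda\le\alpha\le N\lambda$, $(1-\pi)^N=N^{-4}$, and $\pi\ge1/N$.

### B. The Control Graph

Let $b=\lfloor N^{1/5}\rfloor$. Each counter is written with $5r+5$ digits in base $b+1$, which is enough for the value $L$. We need only to load a constant into a digit, decrement a positive digit, and test a digit for zero. To decrement a positive counter, test its digits from the lowest, load $b$ into those that are zero, and decrement the first that is not. If none is found, halt.

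Unrolling these operations turns the program into a finite directed graph that depends only on $k$.

- Assignments are attached to edges, with at most one load or decrement per edge. A node performs them when it crosses the edge.
- A digit test is a vertex with two outgoing edges, *zero* and *nonzero*. Halting is a vertex with no outgoing edge.
- The initial vertex REST has no incoming edge and one outgoing edge, *start*.
- The election is a vertex ELECT with one outgoing edge, *close*.
- A session is the path
$$\text{GATE}\xrightarrow{\ go\ }\text{RUN}\xrightarrow{\ stop\ }\text{WAKE}\xrightarrow{\ resume\ }\text{SETTLE},$$
which is entered only at GATE and left only by the edges *credit* and *debit* out of SETTLE.

The edges *start*, *go*, *stop*, and *resume* carry no digit operation. Only SETTLE and the test vertices have two outgoing edges. Every directed cycle passes through the session, and so has at least four edges.

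Time is divided into *frames* of constant length, and each node keeps its position in the frame. A vertex *owns* one slot of the frame for each of its outgoing edges. ELECT also owns an election slot, and each test vertex also owns two blocks of four consecutive slots. All these slots are distinct, except that *stop* and *resume* share one slot, the *wake slot*.

A node at vertex $u$, whose last crossed edge is $e$ (none at REST), obeys the following rules.

- **(R1)** It transmits in every slot that is neither owned by $u$ nor the slot of $e$.
- **(R2)** In the slot of an edge $f$ leaving $u$, it transmits if it *vetoes* $f$. Otherwise it *probes*: it transmits with probability $\pi_f$ and crosses $f$ if it receives an ACK. Here $\pi_f=\zeta$ for *stop*, $\pi_f=\theta$ for *resume* and *close*, and $\pi_f=\pi$ otherwise.
- **(R3)** It waits in the slot of $e$, unless (R2) applies to that slot.

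ACKs have no effect except where stated.

### C. Elections and Sessions

At ELECT, each unserved node transmits in the election slot with probability $\pi$, and served nodes wait. A node that receives an ACK there becomes the holder. It then transmits in that slot with certainty.

A node that crosses *go* starts to punish with probability $\rho$ (Section III-E). Otherwise it behaves as follows.

*Non-holders.* A non-holder falls *asleep*. It probes *stop* and waits in all other slots. In every slot that it begins asleep, its *alarm* rings with probability $\lambda$. It ceases to sleep, and returns to (R1)–(R3), when its alarm rings or it crosses *stop*.

*The holder.* The holder first follows (R1)–(R3) and vetoes *stop*. When it receives an ACK in the wake slot, it starts *sending*, that is, transmitting in every slot. In each such slot its *bell* rings with probability $\alpha$. It ceases to send when the bell rings, or when it gets no ACK in a slot other than the wake slot. It then returns to (R1)–(R3) and no longer vetoes *stop*.

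At SETTLE, the holder vetoes *debit* if its bell rang in this session, and vetoes *credit* otherwise. A node whose alarm rang in this session vetoes *credit*.

### D. Shared Counters

Each node keeps one bit for each digit. The value $d\in\{0,\dots,b\}$ is represented by a fraction of ones close to
$$\mu(d)=\tfrac12e^{(2d-1)/(4b)}.$$
To load $d$, a node sets its bit to 1 with probability $\mu(d)$ and to 0 otherwise. To decrement, a node whose bit is 1 keeps it with probability $e^{-1/(2b)}$. Deviators have no influence on these coins.

A digit is zero when the ones are in the minority. On reaching a test vertex, a node creates two *flags*.

- The first is raised if its bit is 1. While it is raised, the node vetoes *zero*.
- The second is raised if its bit is 0. While it is raised, the node vetoes *nonzero*.

Each kind of flag is updated in its own block of four slots. In the first slot, every node transmits with probability $1/N$. A node that receives an ACK is *selected* and transmits in the other three slots. In each of these three, an unselected node transmits with probability $p$ if its flag is raised and waits otherwise. The selected node then raises its flag if all three transmissions failed, and lowers it otherwise. We define $p$ by
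$$\bigl(1-(1-p)^{N/2}\bigr)^3=\tfrac12 .$$
With this choice, a minority of raised flags tends to die out and a majority tends to persist. Jamming can only raise the selected node's flag, so it does not help to remove the veto on the wrong edge.

These counters need a large population. For $N$ below a threshold $N_0(k)$, fixed in Appendix A, each node instead stores the digits outright and vetoes the wrong edge at every test.

### E. Punishment

A node is *punishing*, *resting* (at REST), or *working* (at any other vertex). A working node that is neither asleep nor sending is *awake*.

At the end of every slot that it begins awake, a node starts to punish with probability $\omega$. A punishing node transmits in every slot. After each slot, with probability $1/M$, it forgets everything except its position in the frame and moves to REST.

A node's state consists of its position in the frame, its vertex and last edge, and a number of bits that depends only on $k$. For $N<N_0(k)$, the stored digits are also bounded in terms of $k$. The number of states is therefore at most some $S=S(k)$.

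## IV. Analysis of the Protocol

Fix $0\le m\le\sqrt N$, so that $n\ge N/2$, and fix any strategy of the deviators. Terms such as awake and punishing refer to honest nodes only. We repeatedly use the following identity. If an event has conditional probability $q$ in each of a set of slots, where membership in the set is determined by the past, then its expected number of occurrences is $q$ times the expected number of those slots.

An *episode* begins after a slot in which all honest nodes are resting and one of them crosses *start*. It ends when all honest nodes are resting again. Slots outside episodes are *rest slots*. All statements about an episode hold conditionally on the history before it.

### A. Synchronization and Correctness of the Counters

Let $\gamma=1/(30b)$. A *fault* is one of the following events. The last two are defined only for $N\ge N_0$.

- **(F1)** An honest node crosses *resume* while another is still at RUN.
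- **(F2)** After a load or decrement, the number of honest ones differs by more than $N^{0.55}$ from its mean given the bits before the operation.
- **(F3)** In a test, the number of raised honest flags of one kind starts at $(\frac12+2\gamma)N$ or more and falls below $(\frac12+\gamma)N$. When $m=0$, it is also a fault if this number starts at $(\frac12-2\gamma)N$ or less and rises above $(\frac12-\gamma)N$.

Let $\tau$ be the first slot of the episode in which a fault occurs or an honest node starts to punish.

**Lemma 1.** Until $\tau$, the honest nodes follow a common walk $e_1,e_2,\dots$. When $e_j$ is first crossed, all of them have crossed $e_1,\dots,e_{j-1}$ and none vetoes $e_j$. Elections and flag updates occur only while all honest nodes are at the vertex concerned, and each turn has at most one honest holder.

*Proof:* A node crosses an edge only in a slot in which all other nodes wait. Suppose inductively that all honest nodes have crossed $e_1,\dots,e_{j-1}$, a nonempty set $B$ of them has also crossed $e_j$, and the others form a set $A$. If $A$ is empty, the next edge crossed is vetoed by no honest node and becomes $e_{j+1}$. Suppose that $A$ is nonempty.

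A node of $A$ has an alternative to $e_j$ only at SETTLE or a test vertex. In that case the nodes of $B$ are not at RUN, so they transmit in the slot of the alternative by (R1).

Now let $f$ leave the head of $e_j$. If $e_j$ is *stop*, a crossing of $f$ is the fault (F1). Otherwise the nodes of $A$ obey (R1), and their vertex does not own the slot of $f$. That slot also differs from the slot of $e_{j-1}$, because cycles have at least four edges. So the nodes of $A$ transmit in it and $f$ cannot be crossed. This completes the induction.

By (R1), a node at a neighboring vertex blocks the election slot and the test blocks. An elected holder blocks the election slot as well. ∎

**Lemma 2.** For a suitable $N_0(k)$, the following hold for all $N\ge2$.

(a) Until $\tau$, every digit test is answered correctly.

(b) The probability of a fault at $\tau$ is at most $R^{-4}$.

(c) Let $m=0$ and let all nodes have reached a test vertex. The expected number of frames until the correct edge is unvetoed or $\tau$ occurs is $O(N^3)$, with an absolute constant. Once unvetoed, that edge stays so.

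*Proof:* See Appendix A. ∎

### B. Recovery From a Punishment

Let $W=7R^3/\lambda$ and $\eta=2N/R^2$.

**Lemma 3.** From any states of the honest nodes, the expected time until all of them are resting is at most $W$. If one of them is punishing, this expected time is at most $(N+1)M+\eta W$, and it includes at most $\eta W$ expected slots in which none is punishing.

*Proof:* Consider one working node until it starts to punish. In expectation it is awake for at most $1/\omega$ slots and has at most $1+1/\rho$ periods of sleeping or sending. Each period has mean length at most $1/\lambda$. Its expected working time is thus at most $W_1=3R^3/\lambda$, whatever the other nodes do.

Suppose that node $i$ is punishing. As long as it continues, no other node receives an ACK, so none crosses an edge or starts sending. Each working node then works for at most $1/\lambda+1/\omega\le2/\lambda$ further slots in expectation. Hence the probability that $i$ finishes while some honest node is still working is at most $2N/(\lambda M)=\eta$.

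Once no honest node is working, *start* is blocked until the last punishment ends. This takes at most $NM$ expected slots, and then all honest nodes are resting.

From arbitrary states, wait until some node punishes, follow that punishment to its end, and repeat if some node is still working. Since $\eta\le1/2$, the expected total time is at most $2(W_1+M)+NM\le W$. If a node is already punishing, the first attempt fails with probability at most $\eta$. When it succeeds, every remaining slot contains a punishing node. This gives the other two bounds. ∎

### C. The Payoff of Deviators

**Proposition 1.** If $m\ge1$, the expected number of the deviators' successes in an episode is at most $v$ times its expected length.

*Proof:* We may assume $v<1$. Define three quantities up to $\tau$:

- $F$, the number of slots in which all honest nodes are asleep;
- $H$, the number of slots in which an honest holder is sending;
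- $K$, the number of completed rounds.

By Lemma 1, some honest node is awake in every slot up to $\tau$ that is counted by neither $F$ nor $H$. There are at most $1/\omega$ such slots in expectation. The deviators have no success in the slots counted by $H$.

*Honest turns are long.* A round is completed only if every honest node is served. To be served, a node must hold a turn with $R$ credits, and each of these requires a ring of its own bell. Therefore
$$\alpha\,E[H]\ge nR\,E[K].\tag{2}$$

*Other turns are short.* A completed round has $N$ turns, of which at least $n$ have an honest holder. So at most $mK+N$ turns, including those of the unfinished round, have no honest holder. All slots counted by $F$ lie in these turns.

In each such slot, some alarm rings with probability $\alpha_n=1-(1-\lambda)^n$. A session contains at most one slot of this kind with an alarm, and that session cannot be credited. A turn has at most $L$ uncredited sessions. Therefore
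$$\alpha_nE[F]\le L\bigl(mE[K]+N\bigr).\tag{3}$$

Concavity of $x\mapsto1-(1-\lambda)^x$ gives $\alpha_n\ge n\alpha/(N-1)$. Also $\alpha_n\ge\lambda$. Combining (2) and (3),
$$E[F]\le\frac{(1+\epsilon)m(N-1)}{n^2}E[H]+\frac{NL}{\lambda}=\frac{vN}{n}E[H]+\frac{NL}{\lambda}.$$
Since $v\ge m/N$, we have $1-v\le n/N$, and so
$$E[F]-vE[F+H]\le NL/\lambda .$$

*The punishment covers the remainder.* By Lemmas 2(b) and 3, the deviators have at most $(\eta+R^{-4})W$ expected successes after $\tau$. The episode lasts at least $M$ expected slots after $\tau$, because a working node returns to REST only through a punishment.

Using $v\ge1/N$ and $L\le2R$, the expected successes minus $v$ times the expected length are at most
$$\frac{NL}{\lambda}+\frac1\omega+(\eta+R^{-4})W-vM\le\frac{2NR+1+14NR+1-R^2/N}{\lambda}.$$
This is negative by (1). ∎

### D. Throughput

**Proposition 2.** Let $m=0$. Call an episode together with the rest slots preceding it a *cycle*. The expected number of successes in a cycle is at least $1-\epsilon$ times its expected length. The expected number of rest slots before the next episode is always at most $C$.

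*Proof:* See Appendix B. ∎

### E. Proof of Theorem 1

For part 2, split time into single rest slots and whole episodes. In a rest slot, all honest nodes wait with probability at most $(1-\pi)^n\le N^{-2}\le v$. Together with Proposition 1, this shows that in each piece the deviators' successes minus $v$ times the length have nonpositive conditional mean.

Let $J'$ be the last slot of the piece containing slot $J$. There are at most $J$ pieces up to $J'$, and whether a piece is among them is known when it begins. The deviators' expected successes up to $J'$ are therefore at most $vE[J']$. By Lemma 3, $E[J']\le J+W$. Since we may assume $v<1$, the bound $vJ+W$ follows.

For part 1, apply the same argument to cycles. The expected number of successes up to $J'$ is at least $(1-\epsilon)J$, and $E[J'-J]\le C+W$. By symmetry, each node has a $1/N$ share of the expected successes in the first $J$ slots.

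Finally, $C+W\le N^a$ for some $a$ depending only on $k$. ∎

*Remark: Arbitrary initial states.* Lemma 3 assumes nothing about the states. If the nodes agree on their position in the frame, Theorem 1 therefore holds from any initial states, with a larger $a$.

## V. A Lower Bound When Signals Are Public

Suppose now that every node learns whether each slot was idle, a success, or a collision. A *common-state protocol* is an automaton whose transitions depend only on this signal, so that all nodes are always in the same state. In state $s$, the nodes transmit independently with probability $p_s$. The review strategies of [1, Section VI] have this form.

**Theorem 2.** For every $w\in(0,1]$ there is $c_w>0$ such that the following holds. If a common-state protocol $\sigma$ satisfies $V(\sigma)\ge w$ and $U(\sigma';\sigma)\le\frac54U(\sigma;\sigma)$ for all $\sigma'$, then it has at least $c_wN$ states.

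We use the Markov chain tree theorem [12]. In a finite Markov chain started at $i$, the expected long-run frequency of state $j$ is a ratio of two sums of weights of spanning forests. The weight of a forest is the product of the transition probabilities on its edges. Which forests appear depends only on $i$, $j$, and the set of transitions with positive probability.

*Proof:* Choose $D\ge2$ with $De^{-D/2}\le w/4$, and let $c_w=1/(24D)$. We may assume $N>24D$. Let $S$ be the number of states.

Call a state *light* if $p_s\le D/N$. In any other state, the success probability is at most $Np_se^{-Np_s/2}\le w/4$. Light states therefore supply at least three quarters of the throughput.

Let one node transmit with probability $2p_s$ in light states and follow the protocol elsewhere. Consider a light state with $p_s>0$, and put $t=(1-2p_s)/(1-p_s)\in[1-2D/N,1]$.

- The probability of an idle slot is multiplied by $t$.
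- The probability of a success is multiplied by $(2+(N-1)t)/N$.
- The probability of a collision increases by $(N-1)p_s^2(1-p_s)^{N-2}$, which is at most $2/N$ times its original value.

Every transition probability is thus multiplied by a factor in $[1-2D/N,\,1+2D/N]$. A forest has fewer than $S$ edges, so each long-run frequency is multiplied by at least
$$\Bigl(\frac{1-2D/N}{1+2D/N}\Bigr)^S\ge1-\frac{4DS}{N}.$$
The deviator's payoff in each light state doubles. Hence $\frac32(1-4DS/N)\le\frac54$, which gives $S\ge N/(24D)$. ∎

Richer feedback therefore does not save memory if every node stores the same information. Theorem 1 avoids this bound because different nodes hold different bits of the counters.

## VI. Conclusion

We have shown that, for any fixed inverse-polynomial accuracy, near-full throughput and approximate deviation-proofness need only constant memory per node, even with ACK feedback alone. The counts of a review strategy can be stored in the population, in a form that jamming can stall but is very unlikely to alter.

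The construction settles a question of possibility. Its constants are large and its time scale is a polynomial of high degree. It assumes a known $N$, randomized transitions, error-free ACKs, and free transmissions, and it yields an approximate Nash equilibrium rather than an exact or sequential one. We leave open whether constant memory can support an exact equilibrium, and whether the number of states must grow with $k$.

## Appendix A: Proof of Lemma 2

We use Hoeffding's inequality [13]: a sum of $j$ independent variables in $[0,1]$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/j}$, and the same bound holds below the mean. Up to $\tau$, there are in expectation at most $1/\rho$ sessions and at most $1/\omega$ slots with an awake node.

*1) Fault (F1).* When *stop* is first crossed in a session, all honest nodes have reached RUN and any honest holder has finished sending. From then on, an honest node transmits in the wake slot with probability $\zeta$ at RUN and $\theta\le\zeta$ at WAKE.

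Fix a node $i$ at RUN. Nobody crosses in a wake slot in which a deviator transmits. In any other wake slot, $i$ crosses *stop* with probability at least $\zeta(1-\zeta)^{N-1}\ge\zeta/2$, and *resume* is crossed with probability at most $N\theta$. So *resume* is crossed before $i$ leaves RUN with probability at most $2N\theta/\zeta$. Summing over nodes and sessions, (F1) has probability at most
$$\frac{2N^2\theta}{\zeta\rho}=\frac{6N^3}{\epsilon}R^{-6}\le R^{-5}.$$
This proves the lemma for $N<N_0$. Below, $N$ is large. Each requirement on its size depends only on $k$, and $N_0$ is chosen to meet them all.

*2) Fault (F2).* In a load or decrement, each honest node uses one fresh coin. These coins may be regarded as tossed in advance and hidden until used, so the order of crossing is irrelevant. One operation causes (F2) with probability at most $2e^{-2N^{0.1}}$. At most $1/\omega$ operations are begun in expectation.

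*3) Part (a).* Suppose that no fault has occurred and all earlier tests were correct. A digit with value $d$ has undergone at most $b$ decrements since its last load. A decrement multiplies the previous error by a factor below 1 and adds at most $N^{0.55}$. So the number of honest ones is within $(b+1)N^{0.55}$ of $n\mu(d)$.

We have $\mu(0)\le\frac12-3\gamma$, and $\mu(d)\ge\frac12+3\gamma$ for $d\ge1$. For large $N$, also $(b+1)N^{0.55}+m\le\gamma N$. Thus at least $(\frac12+2\gamma)N$ honest flags initially veto the wrong edge, and at most $(\frac12-2\gamma)N$ veto the correct edge. By Lemma 1, the wrong edge can be crossed only after the first number falls to zero, which requires (F3). This proves (a).

*4) Drift of the flags.* Let $X=xN$ be the number of raised honest flags of one kind, and let $\Delta\in\{-1,0,1\}$ be its change in an update. Define
$$G(x)=\bigl(1-(1-p)^{xN}\bigr)^3=(1-e^{-2hx})^3,\qquad h=-\ln(1-2^{-1/3})<1.58 .$$
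Then $G(\frac12)=\frac12$. With $y=2hx$, we have $xG'(x)/G(x)=3y/(e^y-1)$. This decreases in $y$ and exceeds $1.1$ at $y=1.74$. So $G(x)/x^{1.1}$ increases on $(0,0.55]$. For $\gamma\le1/40$, it follows that
$$G(x)\le x(1-2\gamma)^{0.1}\le x(1-\gamma/5)\quad\text{for }0\le x\le\tfrac12-\gamma,\tag{4}$$
$$G(x)\ge x(1+2\gamma)^{0.1}\ge x(1+\gamma/6)\quad\text{for }\tfrac12+\gamma\le x\le\tfrac12+2\gamma.\tag{5}$$

Given the past and that some honest node is selected, this node is uniform among the honest nodes. Its old flag is thus raised with probability $X/n$. Its new flag is raised whenever another honest node transmits in each of the three slots, whatever the deviators do. In the range of (5), for large $N$,
$$E[\Delta]\ge G(x-1/N)-X/n\ge\gamma/12-O(N^{-1/2})\ge\gamma/20 .$$
If $m=0$, the new flag is raised with probability at most $G(x)$. In the range of (4), this gives
$$E[\Delta]\le-x\gamma/5.\tag{6}$$
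The right side is at most $-\gamma/20$ when $x\ge\frac12-2\gamma$.

*5) Fault (F3) and part (b).* Let $\delta=\gamma/20$. In the range of (5),
$$E[e^{-\delta\Delta}]\le1-\delta E[\Delta]+\delta^2\le1 ,$$
so $e^{-\delta X}$ is a supermartingale there. Consider an excursion that begins when $X$ drops below $(\frac12+2\gamma)N$. We may run it to its end with the independent punishment coins switched off, since this changes nothing before $\tau$. By optional stopping, it falls below $(\frac12+\gamma)N$ before returning with probability at most
$$e^{-\delta(\gamma N-1)}=e^{-\Omega(N^{3/5})}.$$
When $m=0$, the same argument with $e^{\delta X}$ bounds the upward excursions in (F3).

At most $1/\omega$ excursions begin up to $\tau$ in expectation, and $1/\omega$ is polynomial in $N$. For large $N$, (F2) and (F3) together therefore have probability at most $R^{-5}$. With step 1, this proves (b).

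*6) Part (c).* Let $X$ count the flags that veto the correct edge. By (6), $E[\Delta]\le-\gamma/(5N)$ while $1\le X\le(\frac12-\gamma)N$. So $X$ leaves this range after at most $5N^2/\gamma=O(N^3)$ expected updates, either by reaching zero or by a fault. Each frame contains an update with probability $(1-1/N)^{N-1}\ge1/e$. When $X=0$, every selected node receives an ACK, so $X$ stays zero. ∎

## Appendix B: Proof of Proposition 2

Let $m=0$. A *data phase* starts when the holder starts sending. It ends with the first slot in which the bell or an alarm rings. A *gap* is the time between consecutive data phases, or from the beginning of the episode to the first one.

We follow the episode up to its first *mishap*, meaning one of these events:

1. A node starts to punish on crossing *go*.
2. A fault occurs.
3. An awake node starts to punish through its probability-$\omega$ coin.
4. The edge *close* is crossed with no holder elected.
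5. A bell or alarm rings in a gap, or both ring in the last slot of a data phase.
6. A turn has $L$ debits.

Let $\nu$ be the number of data phases begun up to that time. There are at most $\nu+1$ gaps, the last of which is cut off at the mishap. Also $E[\nu]\le1/\rho=R^3$.

*1) Length of a gap.* Before a mishap, each turn has exactly one holder, and the $N$ turns of a round serve all $N$ nodes. Exactly one edge out of SETTLE is unvetoed. After an alarm, the node concerned transmits in all slots except the wake slot and the slot of *go*, so the holder ceases to send within three slots.

The number of edges in a gap is bounded in terms of the graph, because every cycle of the graph contains *go*. Once all nodes have reached the tail of an unvetoed edge, each remaining node crosses it with probability at least $\theta/2$ per frame. Indeed, $\pi(1-\pi)^{N-1}\ge N^{-5}\ge\theta$ and $(1-\zeta)^{N-1}\ge1/2$. An edge thus takes at most $2N/\theta$ expected frames.

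A test takes $O(N^3)$ further frames by Lemma 2(c). Once all nodes are at RUN, the holder starts sending within two expected frames. The expected length of a gap, given the past, is therefore $O(N/\theta+N^3)=O(R^{10})$. The same bound covers the rest slots, which last at most $N^5$ expected frames.

The implied constant depends only on the graph, and not on $\omega$, $\lambda$, or $N_0$. We take $c\ge1$ to be this constant, so both expectations are at most $C$.

*2) Data phases.* During a data phase, all $N-1$ non-holders are asleep. In each slot, the bell rings with probability $\alpha$, and independently some alarm rings with probability $\alpha$. No mishap occurs before the last slot. The mean length is therefore
$$\frac1{2\alpha-\alpha^2}\ge\frac1{2N\lambda},$$
and the phase ends by an alarm alone with probability at most $1/2$. Each slot is a success with probability at least $1-N\zeta=1-\epsilon/3$.

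*3) Mishaps of types 2–6 are rare.* We first bound each of types 3–6 by $R^{-7}$ per gap.

- Type 3 has probability at most $N\omega C=R^{-7}$.
- For type 4, a holder is elected with probability at least $N^{-5}$ per frame, and *close* is crossed with probability at most $N\theta$ per frame. The probability is at most $(N^5+1)N\theta\le R^{-7}$.
- Type 5 has probability at most $2\alpha C+\alpha\le3N\lambda C=R^{-7}$, counting the gap and the data phase after it.
- Type 6 is charged to the gap in which the turn begins. It requires at least $L$ of the turn's first $R+L-1$ data phases to end by an alarm alone. By Hoeffding's inequality and (1), this has probability at most $e^{-2(\epsilon R/2)^2/(3R)}\le R^{-7}$.

There are at most $2R^3$ gaps in expectation. Together with Lemma 2(b), the first mishap is of types 2–6 with probability at most $9R^{-4}\le R^{-3}$.

It is therefore of type 1 with probability at least $1/2$. Since type 1 has probability at most $N\rho$ per gap, we have $(E[\nu]+1)N\rho\ge1/2$, and so
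$$E[\nu]\ge R^3/(4N).$$

*4) Accounting.* By Lemma 3, the expected time from the first mishap to the end of the episode is at most
$$(N+1)M+\eta W+R^{-3}W\le2NR^2/\lambda .$$
Let $T$ be the expected total length of the $\nu$ data phases, so that $T\ge E[\nu]/(2N\lambda)$. The expected length of the remainder of the cycle, divided by $T$, is at most
$$\frac{(E[\nu]+2)C+2NR^2/\lambda}{E[\nu]/(2N\lambda)}\le6N\lambda C+\frac{16N^3}{R}=2R^{-7}+\frac{16N^3}{R}\le\frac\epsilon3 .$$
The cycle thus has at least $(1-\epsilon/3)T$ expected successes and expected length at most $(1+\epsilon/3)T$. The ratio is at least $1-\epsilon$. ∎
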